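\documentclass[10pt]{article}
\usepackage[top=0.9in,bottom=1.1in,left=1.05in,right=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ud}{\,\mathrm{d}}

\title{A Short Convergence Proof for the Backward Deep BSDE Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Options on many assets can be priced by solving a backward stochastic differential equation (BSDE) with neural networks. The backward deep BSDE method [Wang, Chen, Sudjianto, Liu and Shen, arXiv:1807.06622] rolls the payoff back along each simulated path and minimizes the variance of the resulting initial value. Its mean-square error was bounded by the step size plus this variance in [Gao, Gao, Hu and Zhu, arXiv:2210.04118], for drivers with small Lipschitz constants. The obstacle is that the rolled-back process is not adapted. We remove this obstacle by running the same recursion forward from the mean of the initial value, which gives an adapted process that follows the original one path by path. The result is a short proof of the \emph{a posteriori} estimate that needs no ellipticity and turns the smallness condition on the driver into a condition on the step size. We also recover the companion upper bound on the loss, with no smallness condition.
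\end{abstract}

\section{Introduction}\label{sec:intro}

The price and the hedge of a derivative on many assets solve a backward stochastic differential equation (BSDE) whose dimension rules out grid methods. The deep BSDE method \cite{EHJ,HJE} represents the hedge by neural networks, simulates the price forward in time, and penalizes the mismatch with the payoff. With early exercise in mind, Wang \emph{et al.} \cite{Wang} reversed the direction. Their backward deep BSDE method starts from the payoff, computes a process $Y^\pi$ backward along each path, and minimizes $\Var(Y_0^\pi)$.

Gao, Gao, Hu and Zhu \cite{GGHZ} justified this loss. Their main result \cite[Theorem~3.6]{GGHZ} says that the mean-square error is at most $C[h+\Var(Y_0^\pi)]$, where $h$ is the step size. Because $Y^\pi$ depends on future Brownian increments, the orthogonality behind the usual BSDE estimates is unavailable. Their proof therefore bounds the $Y$-error by the $Z$-error, expands the variance over the whole time interval to bound it from below, and closes the two estimates against each other by tuning two parameters in Young's inequality. This succeeds when the Lipschitz constants of the driver are small relative to the horizon $T$.

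In this paper, we give a proof that rests on one observation: \emph{each step of the scheme is invertible, and inverting it requires no knowledge of later increments}. The scheme can thus be read as a forward recursion, whose only anticipating input is its starting value $Y_0^\pi$. Replacing that value by its mean makes the whole process adapted, at a mean-square cost of at most $C\,\Var(Y_0^\pi)$. Pythagoras' theorem on one time step then controls the errors in $Y$ and $Z$ together. The variance is never expanded, and there are no coupled estimates to close or parameters to tune. The resulting Theorem~\ref{thm:main} contains \cite[Theorem~3.6]{GGHZ}, for every step size, and applies to any Lipschitz driver once the grid is fine enough. The only results we quote concern the exact solution and the Euler scheme for the forward diffusion (Proposition~\ref{prop:standard}).

Section~\ref{sec:method} describes the scheme. Section~\ref{sec:analysis} states the assumptions and proves the \emph{a posteriori} estimate, followed by the upper bound on the loss. Section~\ref{sec:pricing} interprets the proof in terms of hedging, and Section~\ref{sec:conclusion} concludes.

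\medskip
\noindent{\bf Related work}: The closest precedent for our first step is due to Andersson, Andersson and Oosterlee \cite[Section~2.2]{AAO}. For drivers that do not depend on $y$, they start a forward process at the mean of the pathwise cost, and note that its mean-square terminal mismatch equals the variance of that cost. In their setting the forward and backward processes differ by a shift that is constant in time. Inverting the step extends their observation to drivers that depend on $y$. An inversion in the opposite direction is used by Yu, Hientzsch and Ganesan \cite{YHG} to design a backward algorithm. Our second step is the classical energy estimate for adapted schemes \cite{BT,Zhang04}, used for \emph{a posteriori} bounds by Bender and Steiner \cite{BS} and by Han and Long \cite{HL}. We prove the version we need.

An estimate without small Lipschitz constants was obtained before ours by Hu and Zou \cite[Section~3.1]{HZ}, for a closely related scheme for regularized reflected BSDEs. They restore adaptedness by passing to the projections $\E[Y^\pi_{t_i}\mid\cF_{t_i}]$. These do not satisfy the original recursion. Their proof, which also tracks a regularization parameter, therefore introduces a third control process by martingale representation, and needs one energy estimate for the projection residual and another for the error. Our adapted process satisfies the original recursion exactly, with the original control, so the extra control and the first of these energy estimates are not needed.

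\section{The Backward Deep BSDE Method}\label{sec:method}

Let $W$ be a $d$-dimensional Brownian motion with augmented natural filtration $(\cF_t)_{0\le t\le T}$. We approximate the adapted, square-integrable solution of
\begin{equation}\label{eq:BSDE}
\begin{aligned}
X_t&=x_0+\int_0^t b(s,X_s)\ud s+\int_0^t\sigma(s,X_s)\ud W_s,\\
Y_t&=g(X_T)+\int_t^T f(s,X_s,Y_s,Z_s)\ud s-\int_t^T Z_s\ud W_s,
\end{aligned}
\end{equation}
where $x_0$ is deterministic and $(X,Y,Z)$ takes values in $\R^{d_1}\times\R^{d_2}\times\R^{d_2\times d}$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\xi\|=(\E|\xi|^2)^{1/2}$, and $\Var(\xi)=\|\xi-\E\xi\|^2$.

Fix $n\ge1$ and put $h=T/n$, $t_i=ih$ and $\Delta W_i=W_{t_{i+1}}-W_{t_i}$. Let $\pi(t)=t_i$ on $[t_i,t_{i+1})$, and $\pi(T)=T$. Given square-integrable, $\cF_{t_i}$-measurable controls $Z^\pi_{t_i}$, $0\le i<n$, the scheme computes
\begin{align}
X^\pi_{t_{i+1}}&=X^\pi_{t_i}+b(t_i,X^\pi_{t_i})h+\sigma(t_i,X^\pi_{t_i})\Delta W_i, & X^\pi_0&=x_0,\label{eq:X}\\
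Y^\pi_{t_i}&=\Psi_i(Y^\pi_{t_{i+1}}), & Y^\pi_T&=g(X^\pi_T),\label{eq:Y}
\end{align}
where the backward step is the random map
\[
\Psi_i(y)=y+f(t_i,X^\pi_{t_i},y,Z^\pi_{t_i})h-Z^\pi_{t_i}\Delta W_i,\qquad y\in\R^{d_2}.
\]
The algorithm takes $Z^\pi_{t_i}=\phi_i(X^\pi_{t_i})$ and trains the neural networks $\phi_i$ to minimize $\Var(Y_0^\pi)$. Our estimates hold for all controls, whether or not they have this form.

\section{Convergence Analysis}\label{sec:analysis}

We first bound the error by the loss, and then bound the loss by the approximation error of the controls. The first assumption below is used throughout, the second only in Theorem~\ref{thm:main}, and the third only in Theorem~\ref{thm:loss}.

\begin{assum}\label{as:lip}
The deterministic functions $b,\sigma,f,g$ are Lipschitz in $(x,y,z)$ and $\frac12$-H\"older in $t$ with constant $K$, and are bounded by $K$ at $(x,y,z)=0$. We fix constants $K_y,K_z\ge0$, of any size, such that
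\[
|f(t,x,y,z)-f(t,x,y',z')|^2\le K_y|y-y'|^2+K_z|z-z'|^2 .
\]
\end{assum}

\begin{assum}\label{as:step}
The step size satisfies $h^2K_y\le\frac14$ and $hK_z\le\frac14$.
\end{assum}

\begin{assum}\label{as:pde}
We have $d_1=d$ and $\sigma\sigma^{\mathrm T}\ge\delta I$ for some $\delta>0$. The system
\[
\partial_tu^k+b\cdot\nabla_xu^k+\tfrac12\mathrm{Tr}\big(\sigma\sigma^{\mathrm T}\,\mathrm{Hess}_xu^k\big)+f^k(t,x,u,\nabla_xu\,\sigma)=0,\quad 1\le k\le d_2,\qquad u(T,\cdot)=g,
\]
has a solution $u\in C^{1,2}([0,T]\times\R^{d_1};\R^{d_2})$, and $v=\nabla_xu\,\sigma$ is $L$-Lipschitz in $x$.
\end{assum}

\begin{rem}
Theorem~3.6 of \cite{GGHZ} requires Assumption~\ref{as:lip}, uniform ellipticity, $TK_z<\frac14$, and $K_y$ sufficiently small, with at least $T^2K_y<\frac16$. Since $h\le T$, these hypotheses imply Assumption~\ref{as:step} for every $n\ge1$. Theorem~3.8 of \cite{GGHZ} requires Assumptions~\ref{as:lip} and~\ref{as:pde}, together with $T^2K_y<\frac16$ and small $h$. Both results are therefore special cases of the theorems below.
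\end{rem}

The letter $C$ stands for constants that depend only on $T,K,K_y,K_z,x_0$ and the dimensions, and in Theorem~\ref{thm:loss} also on $\delta$ and $L$. They never depend on $h$ or $Z^\pi$. We use the following textbook facts; see \cite[Chapters~3--5]{Zhang17}, and also \cite[Theorem~10.2.2]{KP} for the Euler scheme.

\begin{prop}\label{prop:standard}
Let Assumption~\ref{as:lip} hold.
\begin{enumerate}
\item[(a)] System \eqref{eq:BSDE} has a unique solution, and $\sup_t\E\big[|X_t|^6+|Y_t|^2\big]+\int_0^T\|Z_t\|^2\ud t\le C$.
\item[(b)] $\|X_t-X_s\|\le C|t-s|^{1/2}$ and $\|X_t-X^\pi_{\pi(t)}\|\le C\sqrt h$ for all $s,t\in[0,T]$.
\item[(c)] Let $\bar u(t,x)$ be the initial value of $Y$ when \eqref{eq:BSDE} is started from $x$ at time $t$. Then $\bar u$ is deterministic and $C$-Lipschitz in $x$, $|\bar u(t,0)|\le C$, and $Y_t=\bar u(t,X_t)$.
\end{enumerate}
\end{prop}

For $s<t$, we have $Y_s=\E[Y_t+\int_s^tf\ud r\mid\cF_s]$, and $\E[Y_t\mid\cF_s]$ is at least as close to $Y_t$ in $L^2$ as $\bar u(t,X_s)$ is. Hence
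\begin{equation}\label{eq:holder}
\|Y_t-Y_s\|\le\|\bar u(t,X_t)-\bar u(t,X_s)\|+\int_s^t\|f(r,X_r,Y_r,Z_r)\|\ud r\le C\sqrt{t-s}.
\end{equation}
We can now prove the \emph{a posteriori} estimate.

\begin{thm}\label{thm:main}
Under Assumptions~\ref{as:lip} and~\ref{as:step}, the scheme \eqref{eq:X}--\eqref{eq:Y} satisfies
\[
\sup_{t\in[0,T]}\E|Y_t-Y^\pi_{\pi(t)}|^2+\int_0^T\E|Z_t-Z^\pi_{\pi(t)}|^2\ud t\le C\big[h+\Var(Y_0^\pi)\big].
\]
\end{thm}

\begin{proof}
\emph{Step 1: run the scheme forward.} On each path, $\Psi_i$ is the identity plus a map with Lipschitz constant $\kappa=h\sqrt{K_y}\le\frac12$. It is therefore a bijection, and its inverse has Lipschitz constant at most $(1-\kappa)^{-1}\le e^{2\kappa}$. Define
\[
U_0=\E Y_0^\pi,\qquad U_{i+1}=\Psi_i^{-1}(U_i).
\]
This sequence is adapted: if $U_i$ is $\cF_{t_i}$-measurable, then $U_{i+1}$ is the limit of the iterates, started at $0$, of the $\cF_{t_{i+1}}$-measurable contraction $y\mapsto U_i+y-\Psi_i(y)$. Since also $Y^\pi_{t_{i+1}}=\Psi_i^{-1}(Y^\pi_{t_i})$, we have on each path
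\begin{equation}\label{eq:close}
|Y^\pi_{t_i}-U_i|\le e^{2T\sqrt{K_y}}\,|Y_0^\pi-\E Y_0^\pi|,\qquad 0\le i\le n.
\end{equation}

\emph{Step 2: compare $U$ with $Y$.} Subtracting $U_i=\Psi_i(U_{i+1})$ from the BSDE on $[t_i,t_{i+1}]$ gives
\begin{equation}\label{eq:step}
(Y_{t_i}-U_i)+M_i=(Y_{t_{i+1}}-U_{i+1})+R_i,
\end{equation}
where
\[
M_i=\int_{t_i}^{t_{i+1}}(Z_s-Z^\pi_{t_i})\ud W_s,\qquad
R_i=\int_{t_i}^{t_{i+1}}\big[f(s,X_s,Y_s,Z_s)-f(t_i,X^\pi_{t_i},U_{i+1},Z^\pi_{t_i})\big]\ud s.
\]
Put $a_i=\|Y_{t_i}-U_i\|$ and $m_i=\|M_i\|$, so that $m_i^2=\int_{t_i}^{t_{i+1}}\|Z_s-Z^\pi_{t_i}\|^2\ud s$. By Proposition~\ref{prop:standard}(b) and \eqref{eq:holder}, replacing $(s,X_s,Y_s)$ by $(t_i,X^\pi_{t_i},Y_{t_{i+1}})$ changes the integrand of $R_i$ by at most $C\sqrt h$ in $L^2$. The Lipschitz condition and the Cauchy--Schwarz inequality then give
\begin{equation}\label{eq:R}
\|R_i\|\le Ch^{3/2}+\kappa\,a_{i+1}+\sqrt{hK_z}\,m_i.
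\end{equation}
As $U$ is adapted, the two terms on the left of \eqref{eq:step} are orthogonal. With $A=(1+\kappa)a_{i+1}+Ch^{3/2}$, and because $hK_z\le\frac14$,
\[
a_i^2+m_i^2\le\big(A+\sqrt{hK_z}\,m_i\big)^2\le(1+2hK_z)\big(A^2+\tfrac12m_i^2\big)\le(1+Ch)a_{i+1}^2+Ch^2+\tfrac34m_i^2.
\]
The last inequality uses $2h^{3/2}a_{i+1}\le ha_{i+1}^2+h^2$. Thus $S_i=a_i^2+\frac14\sum_{j=i}^{n-1}m_j^2$ satisfies $S_i\le(1+Ch)S_{i+1}+Ch^2$, and iterating gives
\begin{equation}\label{eq:energy}
\max_{0\le i\le n}a_i^2+\int_0^T\|Z_t-Z^\pi_{\pi(t)}\|^2\ud t\le C\big(h+a_n^2\big).
\end{equation}
Finally, for $\pi(t)=t_i$,
\[
a_n\le\|g(X_T)-g(X_T^\pi)\|+\|Y_T^\pi-U_n\|,\qquad
\|Y_t-Y^\pi_{t_i}\|\le\|Y_t-Y_{t_i}\|+a_i+\|U_i-Y^\pi_{t_i}\|.
\]
On each right-hand side, the first term is at most $C\sqrt h$, and the last is at most $C\,\Var(Y_0^\pi)^{1/2}$ by \eqref{eq:close}. Together with \eqref{eq:energy}, this proves the theorem.
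\end{proof}

\begin{rem}
Some restriction on the step size is necessary, because the estimate can fail when $\Psi_i$ is not invertible. Take $d=d_1=d_2=1$, $X=W$, $g=0$, $f=-y$ and $T=n=2$, so that $h^2K_y=1$. Then $Y=Z=0$ and $Y_0^\pi=-Z_0^\pi\Delta W_0$. The controls $Z_0^\pi=0$, $Z^\pi_{t_1}=\lambda$ have zero loss and squared $Z$-error $\lambda^2$, for any $\lambda\in\R$.
\end{rem}

\begin{rem}
Square integrability of the controls, which is tacit in \cite{GGHZ}, is no restriction in Theorem~\ref{thm:main}: it holds whenever the loss is finite. Indeed, Step~1 then applies unchanged and gives $U_n\in L^2$. The variable $\xi=U_i-f(t_i,X^\pi_{t_i},0,Z^\pi_{t_i})h$ is $\cF_{t_i}$-measurable and satisfies $|\xi+Z^\pi_{t_i}\Delta W_i|\le\frac32|U_{i+1}|$. Conditioning on $\cF_{t_i}$ gives $\E[|\xi|^2+h|Z^\pi_{t_i}|^2]\le\frac94\|U_{i+1}\|^2$. By backward induction, all $Z^\pi_{t_i}$ and $U_i$ lie in $L^2$.
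\end{rem}

The same one-step identity shows that the loss is small when the networks approximate $v(t_i,\cdot)$ well.

\begin{thm}\label{thm:loss}
Under Assumptions~\ref{as:lip} and~\ref{as:pde}, for every $n\ge1$,
\[
\Var(Y_0^\pi)\le C\Big[h+\sum_{i=0}^{n-1}\E|v(t_i,X^\pi_{t_i})-Z^\pi_{t_i}|^2h\Big].
\]
\end{thm}

\begin{proof}
Relations \eqref{eq:step} and \eqref{eq:R} use neither adaptedness of $U$ nor Assumption~\ref{as:step}, so they hold with $Y^\pi_{t_i}$ in place of $U_i$. Accordingly, let $a_i=\|Y_{t_i}-Y^\pi_{t_i}\|$, and put $m^2=\sum_jm_j^2=\int_0^T\|Z_t-Z^\pi_{\pi(t)}\|^2\ud t$. The $M_j$ are mutually orthogonal and $a_n\le C\sqrt h$, so summing \eqref{eq:step} from $i$ to $n-1$ gives
\[
a_i\le C\sqrt h+\big(1+\sqrt{TK_z}\big)m+h\sqrt{K_y}\sum_{j=i+1}^na_j.
\]
Since $Y_0$ is deterministic, the discrete Gronwall inequality yields $\Var(Y_0^\pi)\le a_0^2\le C(h+m^2)$. It remains to show that
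\begin{equation}\label{eq:Zreg}
\|Z_t-v(t_i,X^\pi_{t_i})\|\le C\sqrt h\qquad\text{for a.e. }t\in[t_i,t_{i+1}).
\end{equation}

The functions $v$ and $\nabla_xu=v\sigma^{-1}$ grow at most linearly in $x$, so $u$ grows at most quadratically. By It\^o's formula, $(u(t,X_t),v(t,X_t))$ is then a square-integrable solution of the BSDE, for any starting time and point. Uniqueness gives $u=\bar u$ and $Z_t=v(t,X_t)$. In particular $|\nabla_xu|\le C$. The identity
\[
\big(\nabla_xu(t,x)-\nabla_xu(t,x')\big)\sigma(t,x)=v(t,x)-v(t,x')-\nabla_xu(t,x')\big(\sigma(t,x)-\sigma(t,x')\big)
\]
and ellipticity show that $|\mathrm{Hess}_xu^k|\le C$. The PDE then gives $|\partial_tu|\le C(1+|x|^2)$.

For $s\ne t$, replace each spatial derivative of $u$ by its difference quotient with increment $\rho=|t-s|^{1/2}$. This costs at most $C\rho$, so
\[
|\nabla_xu(t,x)-\nabla_xu(s,x)|\le C\rho+C(1+|x|^2)\frac{|t-s|}{\rho}\le C(1+|x|^2)|t-s|^{1/2}.
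\]
Hence $|v(t,x)-v(s,x')|\le C(1+|x|^3)|t-s|^{1/2}+L|x-x'|$, and \eqref{eq:Zreg} follows from Proposition~\ref{prop:standard}(a) and (b).
\end{proof}

\section{Relations to Derivative Pricing}\label{sec:pricing}

For a European option with interest rate $r\ge0$, the driver is $f=-ry$. Here $K_y=r^2$ and $K_z=0$, so Assumption~\ref{as:step} reads $rh\le\frac12$. Step~1 of the proof of Theorem~\ref{thm:main} becomes explicit:
\[
U_{i+1}=\frac{U_i+Z^\pi_{t_i}\Delta W_i}{1-rh},\qquad
\Var(Y_0^\pi)=(1-rh)^{2n}\,\E|g(X_T^\pi)-U_n|^2.
\]
Thus $U$ is the discretized wealth of a seller who receives the computed price $\E Y_0^\pi$ and follows the computed hedge $Z^\pi$. The loss is that seller's discounted mean-square hedging error. Since Theorem~\ref{thm:main} needs no ellipticity, it covers the European basket call in the Black--Scholes model, which is computed in \cite[Section~5.2]{GGHZ} but lies outside the hypotheses there.

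For a Bermudan option, the step at an exercise date is $y\mapsto\max\{g(X^\pi_{t_i}),\Psi_i(y)\}$. This map is not injective, so Step~1 does not apply. Like the theorems of \cite{GGHZ}, ours concern the scheme without early exercise.

\section{Conclusion}\label{sec:conclusion}

The backward deep BSDE scheme is a forward recursion with an anticipating starting value, and its loss measures the cost of replacing that value by a constant. This reduces the \emph{a posteriori} estimate of \cite{GGHZ} to a pathwise Lipschitz bound and one application of orthogonality per time step. It also explains why the Lipschitz constants of the driver need only be small relative to the step size, whatever the horizon.

\end{document}
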